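# Bayes Complexity of Smooth Functions vs Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many layers a Bayesian ReLU network needs in order to learn a smooth function. Take $L$ hidden layers with Gaussian weights, random widths with exponential tails, and an output layer of random scale. Put $q=\lceil L/2\rceil$. Up to logarithmic factors, (i) the log-probability of more than $t$ linear pieces along a segment is $-t^{1/q}$, and (ii) the worst-case risk of the tempered posterior on $\beta$-Hölder functions of $d$ variables, given $N$ samples, is $N^{-2\gamma/(2\gamma+1)}$ with $\gamma=\min(\beta/d,2q)$. The minimax exponent is therefore attained exactly when $L\ge 2\lceil\beta/(2d)\rceil-1$. We also show that (iii) width is no substitute for depth: for Gaussian priors with essentially arbitrary widths and variances, order $\beta/d$ layers remain necessary.

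Our tool is the Bayes complexity of Głuch and Urbanke. The main work is to bound it from below. Approximation theory does not give these bounds, since the priors contain networks that approximate far better than the posterior does.

## 1 Introduction

Deep ReLU networks learn smooth functions at nearly the minimax rate, both by least squares (Schmidt-Hieber, 2020) and by sampling from a posterior (Polson and Ročková, 2018; Kong and Kim, 2025; Castillo and Egels, 2025). These results supply enough depth for an approximation argument to go through. They leave open how much depth is needed and what a network with fewer layers achieves. We answer both questions for Bayesian networks. Expressive power does not decide the matter, because one wide hidden layer already approximates every smooth function. What matters is how *likely* the good networks are.

Głuch and Urbanke (2023) turn this into a notion of complexity: a function is simple if the prior puts much mass near it. They observe that a periodic piecewise linear function with $ml$ kinks can be built by fixing only $O(m+l)$ parameters, provided two layers of kinks are joined by a narrow layer. Such a composition uses *two* additional layers. We show that this price cannot be lowered, and that it determines the learning curve of smooth targets.

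Let $\mathcal X=[0,1]^d$, and let $\mathcal D_x$ have a density bounded above and away from zero. Write $\|h\|^2=\mathbb E_{x\sim\mathcal D_x}h(x)^2$. All targets satisfy $|g|\le1$. The class $\mathcal G^\beta$ consists of the targets whose derivatives up to order $D=\lceil\beta\rceil-1$ are bounded by a fixed constant, and whose derivatives of order $D$ are $(\beta-D)$-Hölder with that constant. A target is *curved* if it is $C^2$ and not affine. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d$, $L$, the class, the prior, $\mathcal D_x$ and the noise levels, and in lower bounds also on $g$.

### 1.1 The Posterior and Its Risk

We observe $N$ independent samples $y_n=g(x_n)+\eta_n$, with independent $x_n\sim\mathcal D_x$ and $\eta_n\sim\mathcal N(0,\sigma_e^2)$. For a prior $P$ that does not depend on $N$, the posterior and its risk are

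$$
dQ_N\propto \exp\Big(-\frac1{2\sigma_y^2}\sum_{n=1}^N(y_n-f_\theta(x_n))^2\Big)dP,\qquad \mathcal R_N(g)=\mathbb E\,\mathbb E_{\theta\sim Q_N}\|f_\theta-g\|^2 .
$$

The choice $\sigma_y=\sigma_e$ gives the ordinary posterior, and $\sigma_y>\sigma_e$ gives a tempered one. Every estimator has worst-case risk at least $cN^{-2\beta/(2\beta+d)}$ on $\mathcal G^\beta$ (Stone, 1982).

Closest to our setting are Nguyen, Westerhout and Arbel (2026). They reach this rate up to logarithms with a tempered posterior and a fixed prior of random width, for one hidden layer and $\beta\le1$. They leave deep networks and smoother targets open. Lower bounds on posterior rates are known for Gaussian processes (Castillo, 2008; Giordano et al., 2022). We know of none that gives the dependence on depth for finite networks.

### 1.2 Counting Linear Pieces

Approximating a curved function to accuracy $\epsilon$ takes order $\epsilon^{-1/2}$ linear pieces along a segment. This underlies the depth lower bounds of Yarotsky (2017) and of Petersen and Voigtlaender (2018). Gribonval et al. (2022) show that the approximation exponent is at most $2L$ in the number of neurons, and at most $2\lceil L/2\rceil$ in the number of nonzero weights.

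Under a geometric prior on the widths, $W$ neurons have probability $e^{-O(W)}$ and come with up to order $W^2$ weights. The deterministic bounds then give only the exponent $2L$. If the widths have polynomial tails, they give no bound on the exponent at all.

For random networks, Hanin and Rolnick (2019) bound the *expected* number of pieces by a multiple of the number of neurons. Özkan and Hirsch (2026) study large deviations of region growth in random piecewise linear networks. We need the sharp tail for Gaussian networks of fixed depth, because the posterior lives on events of exponentially small prior probability.

## 2 Learning Curves and Bayes Complexity

**Contribution.** We prove lower bounds on the Bayes complexity of every curved function, at every depth. They give (i) the exact exponent of the learning curve when the widths have exponential tails, (ii) the exact depth needed for the minimax exponent, and (iii) the order of that depth when the widths are essentially arbitrary.

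**Definition 1 (Sharp complexity; Głuch and Urbanke, 2023).**
$$\chi^\#(g,\epsilon^2)=-\log P\{\theta:\|f_\theta-g\|^2\le\epsilon^2\}.$$

We now state the main results. The two classes of priors are defined in Section 3. Throughout, $q=\lceil L/2\rceil$ and $\gamma=\min(\beta/d,2q)$.

**Theorem 1.** *Let $P$ be a random-width prior.*

*(i) If $\sigma_y>\sigma_e$, then for all large $N$,*
$$N^{-\frac{2\gamma}{2\gamma+1}}\log^{-C}N\le\sup_{g\in\mathcal G^\beta}\mathcal R_N(g)\le N^{-\frac{2\gamma}{2\gamma+1}}\log^{C}N .$$

*(ii) If $\beta\ge2qd$ and $g\in\mathcal G^\beta$ is curved, then for every $\sigma_y>0$,*
$$\mathbb E\,Q_N\Big\{\|f_\theta-g\|^2\le N^{-\frac{4q}{4q+1}}\log^{-C}N\Big\}\to0 .$$

**Theorem 2.** *Let $P$ be a hierarchical Gaussian prior, let $g$ be curved, and let $\sigma_y>0$. If $\mathcal R_N(g)=O(N^{-2\alpha/(2\alpha+1)})$ for some $\alpha>0$, then $\alpha\le7L+3$.*

**Discussion of assumptions.** The upper bound uses tempering, though the amount may be arbitrarily small. The lower bounds hold at every temperature and so include the ordinary posterior. They concern a network drawn from the posterior, that is, the contraction rate. They do not bound the error of the posterior mean. The prior does not depend on $\beta$, so the upper bound is adaptive.

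**The risk in terms of complexity.** Both theorems follow from the next two statements, as shown in Appendix A. The first collects standard arguments: (a) is the usual bound for tempered posteriors (Bhattacharya et al., 2019), (b) uses the chain rule for the evidence, and (c) follows Castillo (2008).

**Lemma 1.** *The following hold for every prior on functions bounded by $1$.*

*(a) If $\sigma_y>\sigma_e$, then $\mathcal R_N(g)\le C(\epsilon^2+\chi^\#(g,\epsilon^2)/N)$ for all $\epsilon>0$.*

*(b) If $\mathcal R_N(g)=O(N^{-2\alpha/(2\alpha+1)})$, then $\chi^\#(g,\epsilon^2)=O(\epsilon^{-1/\alpha})$ as $\epsilon\to0$.*

*(c) Suppose that $\epsilon_N\le\bar\epsilon_N$, $N\bar\epsilon_N^2\to\infty$, and $\chi^\#(g,\epsilon_N^2)/(\chi^\#(g,\bar\epsilon_N^2)+N\bar\epsilon_N^2)\to\infty$. Then $\mathbb E\,Q_N\{\|f_\theta-g\|\le\epsilon_N\}\to0$.*

**Theorem 3.** *The following hold for all small $\epsilon$.*

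*(i) For a random-width prior, $\chi^\#(g,\epsilon^2)\le\epsilon^{-1/\gamma}\log^C(1/\epsilon)$ uniformly over $g\in\mathcal G^\beta$.*

*(ii) For a random-width prior and curved $g$, $\chi^\#(g,\epsilon^2)\ge c\,\epsilon^{-1/(2q)}\log^{-2}(1/\epsilon)$.*

*(iii) For a hierarchical Gaussian prior and curved $g$, $\chi^\#(g,\epsilon^2)\ge c\,\epsilon^{-1/(7L+3)}$.*

**Main message.** Under a random-width prior, every infinitely differentiable curved target has the same learning curve, in every dimension:

| Hidden layers | 1 or 2 | 3 or 4 | 5 or 6 |
|---|---|---|---|
| Tempered risk, up to logarithms | $N^{-4/5}$ | $N^{-8/9}$ | $N^{-12/13}$ |

Odd layers improve the exponent and even layers do not. On $\mathcal G^\beta$ the minimax exponent is reached if and only if $L\ge2\lceil\beta/(2d)\rceil-1$. By Theorem 2, no hierarchical Gaussian prior reaches it with fewer than $(\beta/d-3)/7$ layers.

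## 3 Models

### 3.1 Networks

A network has hidden widths $k_1,\dots,k_L\ge1$ and computes

$$\phi^{(0)}=x,\qquad z^{(\ell)}=w^{(\ell)}\phi^{(\ell-1)}+b^{(\ell)},\qquad\phi^{(\ell)}=[z^{(\ell)}]_+ .$$

The function $f_\theta$ is the scalar $z^{(L+1)}$, clipped to $[-1,1]$. We write $k=\sum_{\ell\le L} k_\ell$ for the number of neurons. The *size* $S$ is the number of all parameters, whether zero or not.

### 3.2 Priors

**Definition 2 (Random-width prior).**

- (P1) $P(k>t)\le Ce^{-t/C}$ for all $t$, and each vector of widths has probability at least $S^{-CS}$.
- (P2) Given the widths, the hidden weights and biases are independent centered Gaussians with variances in $[1/(Ck),C]$.
- (P3) Given the widths, the vector $a$ of output parameters is independent of the hidden ones and has density at least $(2+|a|)^{-Ck}$.

**Definition 3 (Hierarchical Gaussian prior).** The prior draws the widths and, for each of the $L+1$ layers, one standard deviation for the weights and one for the biases. Given these, all parameters are independent centered Gaussians. We require only that the largest of these hyperparameters has a finite moment of some positive order.

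**Example 1.** Take independent geometric or shifted Poisson widths, standard Gaussian hidden parameters, and Gaussian output parameters with a common inverse-gamma variance. This prior satisfies both definitions. Definition 3 also allows power-law widths, inverse-gamma variances in every layer, and kernel or mean-field scalings.

## 4 Why Deep Nets Learn Fast

For an upper bound on the complexity it suffices to exhibit one small network. Proofs not given in this section and the next are in Appendix B.

**Lemma 2.** *Let $W$ be large, and let $f^*$ be a network whose size $S$ and parameters are bounded by $W^{C_1}$. Under a random-width prior, $\sup_{\mathcal X}|f_\theta-f^*|\le W^{-2q}$ with probability at least $e^{-CS\log W}$, where $C$ depends on $C_1$.*

The constructions below are auxiliary. We give them in full because we need a particular form: exact depth, zero weights counted, and polynomially bounded parameters.

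### 4.1 One Hidden Layer

**Lemma 3.** *Let $L=1$ and $g\in\mathcal G^\beta$. For large $W$ there is a network $f^*$ of size at most $W\log^CW$, with parameters bounded by $W^C$, such that $\|f^*-g\|\le W^{-\gamma}\log^CW$.*

The proof splits each frequency band into ridge functions and replaces these by splines, in the spirit of Petrushev (1998) and Siegel and Xu (2022).

### 4.2 Several Hidden Layers

A *block* is an unclipped network with one hidden layer of $O(W)$ neurons, $O(1)$ inputs and outputs, and parameters bounded by $W^C$. We join consecutive blocks by the narrow layer $u\mapsto([u]_+,[-u]_+)$, as in the periodic example of Głuch and Urbanke. A composition of $q$ blocks then has $2q-1$ hidden layers and size $O(W)$. For even $L$ we append one more narrow layer.

**Example 2 (The square; Yarotsky, 2017).** Let $s$ interpolate $t^2$ on $W$ equal cells of $[0,1]$, and let $\tau$ be a zigzag that maps each cell onto $[0,1]$. Then $t^2=s+W^{-2}(\tau^2-\tau)$. Applying the same identity to $\tau^2$ and iterating, $q$ blocks reach accuracy $W^{-2q}$.

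Without the narrow layers, $L$ hidden layers with $O(W)$ neurons even reach $W^{-2L}$. Such widths are cheap under the prior. Theorem 3(ii) says that for $L\ge2$ such weights are not.

The identity extends to all polynomials.

**Lemma 4.** *For every polynomial $p$ there are polynomials $p_1,\dots,p_J$ such that, for every integer $M\ge1$,*
$$p(t)=s_0(t)+M^{-2}\sum_{j=1}^Jp_j(s_j(t)),\qquad t\in[0,1].$$
*Here the $s_j$ are continuous and affine on each of $M$ equal cells, $s_0$ interpolates $p$, and $s_1,\dots,s_J$ take values in $[0,1]$.*

We combine it with a table of local Taylor polynomials, a device used for instance by Lu et al. (2021). The last block performs the table lookup and the final interpolation together.

**Lemma 5.** *The conclusion of Lemma 3 holds for every odd $L\ge3$.*

Theorem 3(i) follows from Lemmas 2, 3 and 5, on taking $W=\lceil\epsilon^{-1/\gamma}\log^{C}(1/\epsilon)\rceil$ with $C$ large.

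## 5 Why Shallow Nets Learn Slowly

A lower bound must account for all networks near $g$. We first reduce it to one dimension.

**Fact 1.** *If $h\in C^2[0,1]$ and $|h''|\ge\lambda>0$, then $\{|h|\le\delta\}$ has measure at most $6\sqrt{\delta/\lambda}$.*

Indeed, a set of measure $\mu>0$ contains three points with gaps at least $\mu/3$. Their second divided difference is at most $18\delta/\mu^2$ and at least $\lambda/2$ in absolute value.

If $g$ is curved, $\mathcal X$ contains a cylinder of parallel segments, parametrized by $t\in[0,1]$, along which $|g''|\ge\lambda>0$. If $\|f_\theta-g\|\le\epsilon$, then $\int_0^1(f_\theta-g)^2dt\le C\epsilon^2$ on at least half of these segments. Fubini's theorem gives

$$P\{\|f_\theta-g\|\le\epsilon\}\le2\sup_{\text{segments}}P\Big\{\int_0^1(f_\theta-g)^2dt\le C\epsilon^2\Big\}.\tag{1}$$

### 5.1 Widths with Exponential Tails

Let $Z(z;J)$ be the number of sign changes of $z$ on $J$. This is the largest $n$ such that $z$ has alternating strict signs at some points $u_0<\dots<u_n$ of $J$.

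A neuron that reads $k$ ReLUs can change sign about $k$ times. The key lemma shows that with Gaussian weights it does so only polylogarithmically often, however the layer below is tuned.

**Lemma 6.** *Let $R$ be a large integer, and let $h_1,\dots,h_k$, $k\le R$, be affine functions of $t$ with coefficients bounded by $R$. Let $z=b+\sum_iw_i[h_i]_+$, where the $w_i$ are independent centered Gaussians and $b$ is independent of them with density at most $R$. Let $G$ be the event that $|b|$ and all $|w_i|$ are at most $R$. Then, for an absolute constant $C$,*
$$\mathbb E\Big[\exp\Big(\frac{Z(z;[0,1])}{C\log R}\Big)\mathbf 1_G\Big]\le R^7 .$$

In words, two consecutive layers create hardly more pieces than one. This yields the sharp tail.

**Theorem 4.** *Let $T$ be the number of linear pieces of $f_\theta$ along a fixed segment in $\mathcal X$. Under a random-width prior, for all large $t$,*
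$$c\,t^{1/q}\log^{-2}t\le-\log P(T>t)\le C\,t^{1/q}\log t .$$
*The first inequality is uniform over segments.*

By Markov's inequality and Fact 1, the event on the right of (1) forces $T\ge c\epsilon^{-1/2}$. This proves Theorem 3(ii).

**Note 1.** The first inequality uses neither (P3) nor the second half of (P1). By Lemma 1(b), no other prior on the output layer improves the exponent in Theorem 1.

### 5.2 Arbitrary Widths

A very wide network has plenty of pieces, so counting them does not help. Instead we reveal the network at $W$ random inputs and show that it is still unlikely to be accurate at the next one. The unrevealed part of each weight matrix acts as noise, and this noise hides all but polynomially many kinks.

**Lemma 7.** *Fix a segment along which $|g''|\ge\lambda>0$. Condition a hierarchical Gaussian prior on hyperparameters that are all at most $e^W$. For large $W$ and $\epsilon=cW^{-(7L+3)}$,*
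$$P\Big\{\int_0^1(f_\theta-g)^2dt\le\epsilon^2\Big\}\le e^{-W/2}.$$
*The constants depend only on $d$, $L$ and $\lambda$.*

The hyperparameters exceed $e^W$ with probability at most $Ce^{-cW}$. Together with (1), this proves Theorem 3(iii).

The proof of Lemma 7 uses the Gaussian conditioning of Bolthausen (2014). A related idea, compressing wide Bayesian networks of small complexity, appears in the study of mean-field networks by Vaintrob and Hänni (2026).

### 5.3 Summary

When the widths have exponential tails, the Bayes complexity of a sufficiently smooth curved function is $\epsilon^{-1/(2\lceil L/2\rceil)}$ up to logarithms. For general Gaussian priors it is at least $c\epsilon^{-1/(7L+3)}$. We do not know whether $7L+3$ can be replaced by $2\lceil L/2\rceil$, or whether the upper bound of Theorem 1 holds without tempering.

## Appendix A. Generalization bounds

**Proof of Lemma 1.** Put $h=f_\theta-g$, so that $|h|\le2$, and define

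$$e_n=\frac{h(x_n)^2-2\eta_nh(x_n)}{2\sigma_y^2},\qquad\mathcal E=\sum_{n\le N}e_n,\qquad\Xi_N=\int e^{-\mathcal E}dP .$$

Then $dQ_N=e^{-\mathcal E}dP/\Xi_N$. Write $B_\epsilon=\{\|h\|\le\epsilon\}$ and $\chi(\epsilon)=\chi^\#(g,\epsilon^2)$. For fixed $\theta$,

$$\mathbb Ee^{-\mathcal E}=\Big(\mathbb E_x\exp\frac{(\sigma_e^2-\sigma_y^2)h(x)^2}{2\sigma_y^4}\Big)^N .$$

This is at most $e^{-cN\|h\|^2}$ if $\sigma_y>\sigma_e$, and at most $e^{CN\|h\|^2}$ in all cases. Hence

$$\mathbb E[\Xi_NQ_N(B_\epsilon)]\le e^{CN\epsilon^2-\chi(\epsilon)}.\tag{2}$$

Let $X_\epsilon$ be the average of $\mathcal E$ under $P(\cdot\mid B_\epsilon)$. It is a sum of independent terms, and its mean and variance are at most $CN\epsilon^2$. Jensen's inequality gives

$$-\log\Xi_N\le\chi(\epsilon)+X_\epsilon.\tag{3}$$

(a) By Jensen's inequality,
$$cN\,\mathbb E_{Q_N}\|h\|^2\le\log\int e^{cN\|h\|^2-\mathcal E}dP-\log\Xi_N.$$
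The first term has nonpositive expectation. Apply (3) to the second.

(b) Choose $\epsilon_N=C'N^{-\alpha/(2\alpha+1)}$ so that $\mathcal R_N\le\epsilon_N^2/100$. Then $\sum_{n<N}\mathcal R_n\le CN\epsilon_N^2$. Since $\Xi_n/\Xi_{n-1}=\mathbb E_{Q_{n-1}}e^{-e_n}$, we have $-\log\Xi_N\le\sum_n\mathbb E_{Q_{n-1}}e_n$. The $n$-th summand is a nonnegative term of mean at most $C\mathcal R_{n-1}$, plus a martingale difference of variance at most $C\mathcal R_{n-1}$.

By this, by the choice of $\epsilon_N$, and by (2), each of the following events has probability at least $0.9$:

$$-\log\Xi_N\le CN\epsilon_N^2,\qquad Q_N(B_{\epsilon_N})\ge\tfrac12,\qquad \Xi_NQ_N(B_{\epsilon_N})\le10e^{CN\epsilon_N^2-\chi(\epsilon_N)}.$$

They intersect, so $\chi(\epsilon_N)\le CN\epsilon_N^2\le C\epsilon_N^{-1/\alpha}$. Monotonicity extends this to all small $\epsilon$.

(c) By (3) and Chebyshev's inequality, $-\log\Xi_N\le\chi(\bar\epsilon_N)+CN\bar\epsilon_N^2$ with probability tending to one. Combine this with (2) at $\epsilon_N$. ∎

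**Proof of Theorems 1 and 2.** Let $\bar\epsilon_N=N^{-\gamma/(2\gamma+1)}$, so that $N\bar\epsilon_N^2=\bar\epsilon_N^{-1/\gamma}$. Lemma 1(a) and Theorem 3(i) give the upper bound in Theorem 1(i).

If $\beta\ge2qd$, then $\gamma=2q$. By Theorem 3(i) and (ii), Lemma 1(c) applies to $\epsilon_N=\bar\epsilon_N\log^{-C}N$ for large $C$. This proves Theorem 1(ii).

For $\beta\ge 2qd$, the lower bound in (i) follows by applying (ii) to a small multiple of $x_1^2$. For $\beta<2qd$ it is Stone's bound applied to the posterior mean, whose risk is at most $\mathcal R_N$.

Theorem 2 follows from Lemma 1(b) and Theorem 3(iii). ∎

## Appendix B. Omitted proofs

### B.1 Upper bounds

Clipping never increases the distance to a target, so we ignore it here.

**Proof of Lemma 2.** Let $\lambda=W^{-2C_1}$. Multiply the hidden weights by $\lambda$, the biases of hidden layer $\ell$ by $\lambda^\ell$, and the output weights by $\lambda^{-L}$. The function is unchanged, and all hidden parameters are now at most $1/k$ in absolute value.

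Within distance one of this point, $\theta\mapsto f_\theta$ is $W^C$-Lipschitz in the uniform norm. It therefore suffices that $\theta$ lie in a box of side $W^{-C_2}\le1/k$ around it. The widths have probability at least $S^{-CS}$. On the box, each hidden parameter has density at least $c$, and the output vector has density at least $W^{-Ck}$. Multiplying these bounds by the volume of the box proves the claim. ∎

**Proof of Lemma 3.** Extend $g$ to a $2\pi$-periodic function with comparable Hölder norm. By Jackson's theorem its Fourier coefficients satisfy $\sum_{|\omega|_\infty\ge\nu}|\hat g_\omega|^2\le C\nu^{-2\beta}$.

Group the frequencies $\omega\neq0$ by the power of two $\nu$ with $\nu\le|\omega|_\infty<2\nu$, and by the first coordinate that attains the maximum. Discarding the groups with $\nu^d>W$ costs $CW^{-\beta/d}$. There remain $O(\log W)$ groups, so it suffices to treat one. Say its coordinate is the last, and write $x=(x',x_d)$ and $\vartheta_\omega=\omega'/\omega_d\in[-1,1]^{d-1}$.

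*Few directions.* Partition $[-1,1]^{d-1}$ into cubes of side $1/\nu$. On each cube, interpolate $\vartheta\mapsto e^{i\omega_d\vartheta\cdot x'}$ at the tensor grid with $m=\lceil\log W\rceil$ Chebyshev nodes per axis. The error is at most $C2^m/m!\le CW^{-3}$, and the Lagrange polynomials $\Lambda_u$ are bounded by $2^{d-1}$ on their cube. The group has $O(W)$ frequencies. Up to a uniform error $CW^{-2}$, its sum therefore equals

$$\sum_u\psi_u(x_d+u\cdot x'),\qquad\psi_u(t)=\sum_{\omega:\ \vartheta_\omega\text{ in the cube of }u}\hat g_\omega\Lambda_u(\vartheta_\omega)e^{i\omega_dt},$$

where $u$ runs over $(2\nu m)^{d-1}$ nodes. Each value of $\omega_d$ occurs at most $2^{d-1}$ times in $\psi_u$. Hence $\sum_u\|\psi_u\|_{L^2[0,2\pi]}^2\le Cm^{d-1}\nu^{-2\beta}$.

*Unbiased splines.* Let $M=8\lceil W/\nu^{d-1}\rceil\ge8\nu$. For each $u$ draw an independent uniform $U\in[0,2\pi]$, and replace every $e^{ilt}$ in $\psi_u$ by

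$$\sum_{j\in\mathbb Z}\frac{l^2}{(l+jM)^2}e^{ilt+ijM(t-U)} .$$

The second derivative of this function is a sum of point masses on $U+\frac{2\pi}M\mathbb Z$. So the resulting $\tilde\psi_u$ is continuous and piecewise linear, with $M$ knots per period and polynomially bounded slopes. Its mean is $\psi_u$. The frequencies $l+jM$ are distinct, so in $L^2[0,2\pi]$ we have $\|\tilde\psi_u-\psi_u\|\le C(\nu/M)^2\|\psi_u\|$.

The errors for different $u$ are independent and centered. Integrating first in $x_d$, the expected squared error on $\mathcal X$ is at most

$$Cm^{d-1}\nu^{-2\beta}(\nu^d/W)^4\le Cm^{d-1}W^{-2\gamma}.$$

Fix shifts that achieve this bound and take real parts. The group uses $O(Wm^{d-1})$ neurons. ∎

**Proof of Lemma 4.** For $e\in\{0,1\}$, let $\tau_e$ be a continuous function that maps each cell of parity $e$ affinely onto $[0,1]$ and is constant, equal to $0$ or $1$, on each other cell. On a cell of parity $e$ we have $t=t_0\pm\tau_e/M$. Taylor's formula gives there

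$$p-s_0=M^{-2}\sum_{m=2}^{\deg p}a_{e,m}(\tau_e^m-\tau_e),\qquad a_{e,m}=(\pm1)^mM^{2-m}p^{(m)}(t_0)/m! .$$

These coefficients are bounded by a constant $C_p$. Extend $a_{e,m}$ continuously to $[0,1]$, affinely on the other cells and with the same bound. Since $\tau_e^m-\tau_e$ vanishes on those cells, summing over $e$ gives an identity on all of $[0,1]$.

Write $a_{e,m}=C_p(2v-1)$ with $v\in[0,1]$. Each summand is a fixed polynomial in $(v,\tau_e)$ of degree at most $r=\deg p+1$. Every such polynomial is a sum of univariate polynomials in the $r+1$ pairwise independent forms $\frac jrv+(1-\frac jr)\tau_e$, $0\le j\le r$. These forms are the required $s_j$. ∎

**Proof of Lemma 5.** Let $n$ be a power of two with $n^d\le W$. Let $G_n$ be the piecewise Taylor polynomial of $g$, of degree $D$, on the cubes $(\iota+[0,1)^d)/n$. Put $g_n=G_n-G_{n/2}$, with $G_{1/2}=0$. Then $|g_n|\le Cn^{-\beta}$ and $\|g-\sum_ng_n\|\le CW^{-\beta/d}$.

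We approximate each $g_n$ to accuracy $CW^{-\gamma}$ by $q$ blocks. Placing these $O(\log W)$ networks side by side gives size $O(W\log^2W)$, as required.

*Local coordinates.* Let $y=nx-\iota$. The powers $(e\cdot y)^m$, with $e\in\{0,\dots,D\}^d$ and $m\le D$, span the polynomials of degree at most $D$. Put $K=Dd+1$ and

$$v_{e,r}(x)=K^{-1}\operatorname{dist}(n\,e\cdot x-r,\ 2K\mathbb Z)\in[0,1],\qquad r=0,\dots,2K-1 .$$

On the cube $\iota$ we have $e\cdot y=Kv_{e,r}$ when $r\equiv e\cdot\iota \pmod{2K}$. So on each cube, $g_n$ is a combination of the $O(1)$ functions $v_{e,r}^m$ with coefficients bounded by $Cn^{-\beta}$.

*The first $q-1$ blocks.* Apply Lemma 4 to each $v_{e,r}^m$ with $M=\lceil W/n\rceil$. The functions $s_j\circ v_{e,r}$ are piecewise linear in $e\cdot x$ with $O(W)$ pieces, so one block computes them. Apply Lemma 4 another $q-2$ times to the remainders, with $M=W$, carrying the piecewise linear parts forward.

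Each $v_{e,r}^m$ is now a bounded output of these blocks plus $\delta$ times a sum of fixed polynomials in other outputs, where $\delta\le n^2W^{-2(q-1)}$. After affine rescaling we have $O(1)$ outputs $u_j\in[0,1]$ such that, on the cube $\iota$,

$$g_n=\sum_jp_{\iota,j}(u_j),\qquad|p_{\iota,j}|\le C,\qquad|p_{\iota,j}''|\le Cn^{-\beta}\delta\quad\text{on }[0,1].$$

The first block also computes the address $\kappa=2\sum_{i\le d}n^{i-1}\iota_i$, which is carried forward. To do so it replaces the steps of $\lfloor nx_i\rfloor$ by ramps of width $W^{-4q}/n$. The address is exact outside a set of measure $dW^{-4q}$.

*The last block.* Let $\kappa_\iota$ be the address of cube $\iota$. On $[\kappa_\iota,\kappa_\iota+1]$, let $H_j$ interpolate $p_{\iota,j}(\cdot-\kappa_\iota)$ with $\lceil W/n^d\rceil$ equal pieces. Join these intervals linearly. Then $H_j$ has $O(W)$ pieces and $|H_j|\le C$. The block outputs $\sum_jH_j(\kappa+u_j)$.

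Where the address is exact, the error is at most

$$Cn^{-\beta+2+2d}W^{-2q}\le Cn^{-\beta}(n^d/W)^{2q}\le CW^{-\gamma}.$$

Here we used $2+2d\le2qd$, which holds for $q\ge2$. The exceptional set adds at most $CW^{-2q}$ to the norm of the error. ∎

### B.2 The number of pieces

Throughout this subsection,
$$Y(t)=\sum_{i=1}^kc_i\xi_i[t-t_i]_+,$$
where $t_1\le\dots\le t_k$ and the $\xi_i$ are independent standard Gaussians. We identify $m\in\mathbb R^2$ with the line $m_0+m_1t$ and put $v_i=c_i(-t_i,1)$. After the $i$-th knot, $m+Y$ follows the line $m+\sum_{l\le i}\xi_lv_l$. We call this line the $i$-th *state*, for $0\le i\le k$.

Define $Z_\delta$ like $Z$, but require $|z|\ge\delta$ at the alternating points. We first bound $Z_\delta$, using Kac's counting integral and the restart argument of Khas'minskii.

**Lemma 8.** *Suppose that all $t_i\in[0,1]$, $\sum c_i^2\le1$ and $0<\delta\le1/2$. For every line $m$ and every integer $j\ge1$,*
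$$\mathbb P\big(Z_\delta(m+Y;[0,1])\ge j\lceil C\log(1/\delta)\rceil\big)\le e^{-j}.$$

*Proof.* Let $z=m+Y$. Each alternation traverses $(-\delta,\delta)$, so

$$Z_\delta\le\frac1{2\delta}\int_0^1(|m_1|+|Y'|)\mathbf 1\{|z|<\delta\}\,dt.\tag{4}$$

Let $\sigma(t)$ and $r(t)$ be the standard deviations of $Y(t)$ and of its right derivative. Both are nondecreasing and at most $1$. Moreover, $\sigma(t')\ge r(t)(t'-t)$ for $t<t'$.

Let $\zeta$ be standard Gaussian with density $\varphi$. For $0\le\sigma\le1$,

$$\frac1{2\delta}\mathbb P(|u+\sigma\zeta|<\delta)\le\min\Big(\frac1{2\delta},\frac1{|u|},\frac2{u^2}\Big).$$

This is trivial for $|u|\le2\delta$ or $\sigma=0$. Otherwise it holds because the left side is at most $\sigma^{-1}\varphi(u/(2\sigma))$. Substituting $u=m_0+m_1t$, the term $|m_1|$ contributes at most $4+2\log(1/\delta)$ to the expectation of (4).

For the other term write $Y(t)=\sigma\zeta$. Then $\mathbb E[|Y'|\mid\zeta]\le r(|\zeta|+1)$, and $(|v|+1)\varphi(v)\le1$ for all $v$. So this term contributes at most $\int_0^1r/s\,dt$, where $s=\max(\sigma,\delta)$.

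The part where $r\le\delta$ gives at most $1$. By monotonicity, the rest splits into $O(\log(1/\delta))$ intervals, on each of which $r\in[r_0,2r_0]$ and $s\in[s_0,2s_0]$ for some $r_0,s_0$. Such an interval has length at most $2s_0/r_0$, and so gives at most $4$. Hence $\mathbb EZ_\delta\le\mu:=C\log(1/\delta)$, uniformly in $m$.

Let $n\ge1$, $n'=\lceil e\mu\rceil$, $t_0=0$ and $t_{k+1}=1$. On $\{Z_\delta\ge n\}$, let $I$ be the least $i$ with $Z_\delta(z;[0,t_{i+1}])\ge n$. The event $\{I=i\}$ depends only on $\xi_1,\dots,\xi_i$. On this event, $Z_\delta\ge n+n'$ requires $Z_\delta(z;[t_i,1])\ge n'$.

Given $\xi_1,\dots,\xi_i$, the restriction of $z$ to $[t_i,1]$ is again a line plus a process of the same form. Markov's inequality gives $\mathbb P(Z_\delta\ge n+n')\le\mathbb P(Z_\delta\ge n)/e$. It also gives $\mathbb P(Z_\delta\ge n')\le1/e$, and induction finishes the proof. ∎

We must also count sign changes of arbitrarily small amplitude. Integrating over the incoming line gives a statement with no scale in it.

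**Lemma 9.** *Let $R$ be large, let $k\le R$, and let the $c_i$ and $t_i$ be arbitrary reals. Put $\Delta=(\det\sum_iv_iv_i^\top)^{1/2}$ and $n_0=\lceil C\log^2R\rceil$. Then*
$$\int_{\mathbb R^2}\mathbb P\big(Z(m+Y;\mathbb R)\ge n_0\big)\,dm\le R^{-4}\Delta .$$

*Proof.* If $\Delta=0$, then $Y$ has at most one kink and the integrand vanishes. Otherwise, an increasing affine change of $t$ and a rescaling of $z=m+Y$ achieve
$$\sum c_i^2=\sum c_i^2t_i^2=1,\qquad\sum c_i^2t_i=0.$$
These changes act on $m$ and on the $v_i$ by the same linear map, so both sides are multiplied by the same factor. Now $\Delta=1$.

By Cauchy–Schwarz, every state is within $|\xi|$ of $m$ in each coordinate. If $|m_1|>|\xi|$, then $z$ is strictly monotone. If $|m_0|>|\xi|$, all intercepts have the same strict sign. Then $z(0)\ne0$, and $z(t)/t$ is strictly monotone on each half-line. In both cases $Z\le2$. So only $|m|_\infty\le|\xi|$ matters, and the event $|\xi|>R$ contributes at most
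$$4\,\mathbb E[|\xi|^2;|\xi|>R]\le4R^{-14}\mathbb E|\xi|^{16}\le CR^{-6}.$$

Suppose now that $|\xi|\le R$ and $|m|_\infty\le R$. Put $J=[-R^8,R^8]$ and $\delta=R^{-8}$. For each $\xi$ we discard two sets of lines, each of area at most $CR^{-6}$.

- Lines for which $z$ has a zero outside $J$. We have $|z(t)-m_1t-[t]_+\sum c_i\xi_i|\le2R$. Such a zero therefore puts $m_1$ within $2R^{-7}$ of $0$ or of $-\sum c_i\xi_i$.
- Lines for which $|z|<\delta$ at a knot or at an endpoint of $J$. There are at most $R+2$ such points.

For the remaining lines $Z(z;\mathbb R)=Z_\delta(z;J)$, because every maximal interval of constant sign in $J$ contains a knot or an endpoint.

Condition on the $\xi_i$ with $t_i$ to the left of $J$, map $J$ to $[0,1]$, and divide $z$ by $2R^8$. Lemma 8 with $j=\lceil8\log R\rceil$ gives $\mathbb P(Z_\delta(z;J)\ge n_0)\le R^{-8}$ for each $m$. The whole integral is thus at most $CR^{-6}\le R^{-4}$. ∎

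**Proof of Lemma 6.** On $[0,1]$, each $[h_i]_+$ is affine, or is affine plus $|h_i'|[t-t_i]_+$ with $t_i\in(0,1)$. So $z=m^*+Y$ for a random line $m^*$, which may depend on $Y$. On $G$, all states have coordinates bounded by $R+R^3$.

Let $\mathcal M=[-3R^3,3R^3]^2$ and $j\ge1$. Let $\mathcal A$ be the random set of lines $m$ such that $Z(m+Y;[0,1])>jn_0$ and all states of $m+Y$ lie in $\mathcal M$. We claim that its area satisfies

$$\mathbb E|\mathcal A|\le36R^{6-j}.\tag{5}$$

For a run $I$ of consecutive knots, let $Y_I$ be their part of $Y$, and let $V_I=\sum_{i\in I}\xi_iv_i$. Define an operator on $L^2(\mathbb R^2)$ by

$$(K_IF)(m)=\mathbb E\big[\mathbf 1\{Z(m+Y_I;\mathbb R)\ge n_0\}\,F(m+V_I)\big].$$

Let $\Delta_I$ be the quantity of Lemma 9 for this run. If $\Delta_I=0$, then $K_I=0$. Otherwise $V_I$ has density at most $1/(2\pi\Delta_I)$, and Cauchy–Schwarz gives

$$|K_IF(m)|^2\le\mathbb P\big(Z(m+Y_I;\mathbb R)\ge n_0\big)\,\frac{\|F\|_2^2}{2\pi\Delta_I}.$$

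Integrate over $m$ and apply Lemma 9. The factor $\Delta_I$ cancels, and $\|K_I\|\le R^{-2}$.

For almost every $m$, the function $m+Y$ is nonzero at $0$, at $1$ and at all knots. Each linear piece then contains at most one zero. If $m\in\mathcal A$, cut at the first knot after the $n_0$-th zero, after the $2n_0$-th zero, and so on. This yields consecutive runs $I_1,\dots,I_j$, starting at the first knot, each of which produces $n_0$ sign changes from its incoming state.

There are at most $R^j$ choices of runs, and disjoint runs are independent. Therefore

$$\mathbb E|\mathcal A|\le\sum_{I_1,\dots,I_j}\langle\mathbf 1_{\mathcal M},K_{I_1}\cdots K_{I_j}\mathbf 1_{\mathcal M}\rangle\le R^jR^{-2j}|\mathcal M|,$$

which is (5).

Let $\delta=R^{-j/3}$. By the density bound on $b$, we have $|z|>\delta$ at $0$, at $1$ and at all knots, except with probability $2\delta R(R+2)$. In that case $m+Y$ has as many sign changes as $z$ whenever $|m-m^*|_\infty\le\delta/2$. If also $G$ holds and $Z(z;[0,1])>jn_0$, then $|\mathcal A|\ge\delta^2$. Markov's inequality and (5) give

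$$\mathbb P\big(Z(z;[0,1])>jn_0,\ G\big)\le CR^{6-j/3}.$$

With $\mu=6n_0/\log R=O(\log R)$, we conclude that

$$\mathbb E[e^{Z/\mu}\mathbf 1_G]\le R^{1/6}+C\sum_{j\ge1}R^{(j+1)/6+6-j/3}\le R^7.\qquad∎$$

**Proof of Theorem 4.** Let $W$ be large. Outside an event of probability $Ce^{-W/C}$, we have $k\le W$ and all hidden parameters are bounded by $W$. Condition on widths with $k\le W$.

Let $\mathcal P_0=\{[0,1]\}$. On each interval of $\mathcal P_{\ell-1}$ the vector $z^{(\ell)}$ is affine. Obtain $\mathcal P_\ell$ by cutting wherever one of its coordinates changes sign. Then $|\mathcal P_{\ell}|\le(W+1)|\mathcal P_{\ell-1}|$.

Let $\ell+2\le L$. Condition on layers $1,\dots,\ell+1$, with parameters bounded by $W$, and fix $J\in\mathcal P_\ell$. On $J$, the coordinates of $z^{(\ell+1)}$ are affine functions with coefficients bounded by $R=W^{3L}$. Extend them affinely to $[0,1]$.

The neurons of layer $\ell+2$ are now independent, and Lemma 6 applies to each. By Markov's inequality, the probability that their parameters are bounded by $W$ and that they make more than $C\log R\,(7W\log R+2W)$ cuts in $J$ is at most $e^{-2W}$.

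Take a union bound over the at most $L(W+1)^L$ pairs $(\ell,J)$. Except with probability $Ce^{-W/C}$,
$$|\mathcal P_{\ell+2}|\le CW\log^2W\;|\mathcal P_\ell|\quad\text{for all }\ell\le L-2 .$$
If $L$ is odd, the last layer contributes another factor $W+1$. Clipping contributes a factor $3$. Hence $T\le(CW\log^2W)^q$. The choice $W=\lfloor ct^{1/q}\log^{-2}t\rfloor$ gives the first inequality.

For the second, Example 2 and Lemma 2 show that, with probability at least $e^{-CW\log W}$, $f_\theta$ is within $2W^{-2q}$ of the square of the segment's parameter. Fact 1 then forces $T\ge cW^q$. ∎

### B.3 Arbitrary widths

**Proof of Lemma 7.** Call $t$ *accurate* if $|f_\theta(t)-g(t)|\le4\epsilon$. On the event of the lemma, a uniform $t$ is accurate with probability at least $15/16$. Draw independent uniform points $t_1,\dots,t_W$. We will show that

$$\mathbb P(t_1,\dots,t_W\text{ are all accurate})\le2^{-W}+CWe^{-W}.\tag{6}$$

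Multiplying by $(16/15)^W$ then proves the lemma.

*Step 1: Conditioning.* For $0\le\ell\le L$ write $z^{(\ell+1)}=A_\ell\psi_\ell$. Here $A_\ell$ is a standard Gaussian matrix, $\psi_\ell=(s'_{\ell+1},s_{\ell+1}\phi^{(\ell)})$, and $s',s$ are the standard deviations of the biases and weights.

Fix $i<W$. The *history* consists of $t_1,\dots,t_i$ and of all $z^{(\ell)}$ at these points. Let $\Pi_\ell$ be the orthogonal projection onto the span of $\psi_\ell(t_1),\dots,\psi_\ell(t_i)$, and let $B_\ell=A_\ell\Pi_\ell$.

Knowing the history amounts to knowing the points and all $B_\ell$. Also, $\Pi_\ell$ depends only on the points and on $B_0,\dots,B_{\ell-1}$. Given the history, the parts $A_\ell(I-\Pi_\ell)$ are therefore still independent standard Gaussian on the orthogonal complements. So the forward pass at a new point has the law of the recursion

$$z^{(\ell+1)}=B_\ell y_\ell+\sigma_\ell\zeta_\ell,\qquad y_\ell=\Pi_\ell\psi_\ell,\qquad\sigma_\ell=|(I-\Pi_\ell)\psi_\ell|,\tag{7}$$

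with independent standard Gaussian vectors $\zeta_\ell$.

Call layer $\ell+1$ *wide* if $k_{\ell+1}\ge C_0W$, where $C_0$ is a large absolute constant. The output layer, with $k_{L+1}=1$, is not wide. Call the history *regular* if the following hold for every $\ell$.

- (R1) $\|B_\ell\|\le\sqrt{k_{\ell+1}}+3\sqrt W$.
- (R2) If layer $\ell+1$ is wide, every vector in the range of $B_\ell$ has at least $k_{\ell+1}/4$ nonnegative coordinates.

Since $A_\ell$ is independent of $\Pi_\ell$, the matrix $B_\ell$ is isometric to a standard Gaussian matrix with at most $W$ columns. So (R1) fails with probability at most $e^{-W}$, by Gaussian concentration of the operator norm. By the Vapnik–Chervonenkis inequality for half-spaces, (R2) fails with probability at most $8(ek_{\ell+1}/W)^We^{-k_{\ell+1}/512}\le e^{-W}$.

To prove (6), it remains to show that after a regular history the next point is accurate with probability at most $1/2$. Fix such a history.

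*Step 2: A floor for the noise.* With probability $1-o(1)$, all $|\zeta_\ell|\le e^W$. Each step of (7) is then $e^{CW}$-Lipschitz. So adding $e^{-C_1W}$ to every $\sigma_\ell$, with $C_1$ large, moves the output by at most $\epsilon$. From now on $\sigma_\ell$ includes this term, and we bound the probability of an error at most $5\epsilon$.

*Step 3: Stability.* Say that $(\tilde y,\tilde\sigma)$ is *$\rho$-close* to $(y,\sigma)$ if $|\tilde y-y|\le\rho\sigma$ and $|\tilde\sigma-\sigma|\le\rho\sigma$. Let $\rho\le c$, and start (7) at layer $\ell$ from two such pairs. We claim that the two laws of the output differ in total variation by at most

$$C\rho\sqrt W+C/W.\tag{8}$$

We use downward induction on $\ell$ and write $k=k_{\ell+1}$. If layer $\ell+1$ is not wide, the two Gaussian laws of $z^{(\ell+1)}$ have relative entropy at most $C(\|B_\ell\|^2+k)\rho^2\le CW\rho^2$. Pinsker's inequality gives (8).

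If the layer is wide, use the same $\zeta_\ell$ in both passes and write $s=s_{\ell+1}$. By (R1), except with probability $C/k$,
$$|\tilde\psi_{\ell+1}-\psi_{\ell+1}|\le C\rho s\sigma\sqrt k .$$

The coordinates of $\psi_{\ell+1}$ are independent, with variances at most $s^2\sigma^2$. For $u\ge0$ and a standard Gaussian $\zeta$, we have $\operatorname{Var}[u+\zeta]_+\ge\operatorname{Cov}(\zeta,[u+\zeta]_+)^2\ge1/4$. By (R2), at least $k/4$ of the variances are thus at least $s^2\sigma^2/4$. Since $\Pi_{\ell+1}$ has rank at most $W$,

$$\mathbb E|(I-\Pi_{\ell+1})\psi_{\ell+1}|^2\ge s^2\sigma^2(k/16-W)\ge s^2\sigma^2k/32 .$$

This norm is an $s\sigma$-Lipschitz function of $\zeta_\ell$, so its variance is at most $s^2\sigma^2$. Hence $\sigma_{\ell+1}\ge s\sigma\sqrt k/8$, except with probability $C/k$. The next two pairs are then $C\rho$-close, and the induction hypothesis gives (8).

*Step 4: Linearization.* Let $\rho=c_1/\sqrt W$ with $c_1$ small. Only the law at each single $t$ matters, so we may run (7) for all $t$ with the same $\zeta_\ell$. We modify this pass from the bottom up. We maintain a partition of $[0,1]$ into measurable cells, on each of which the modified $z^{(\ell)}$ agrees with an affine function of $t$.

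Fix $\ell\ge1$ and a cell, and drop the index $\ell$. For the affine function of this cell, each coordinate $j$ of $\psi$ has at most one kink. Give that kink the weight $\Pi_{jj}$. The weights sum to at most $W$. So we can cut $[0,1]$ at no more than $W/\rho^2$ points, in such a way that the kinks strictly inside each interval weigh at most $\rho^2$.

On one such interval, let $E$ project onto the coordinates with an interior kink. Then $(I-E)\psi$ is affine in $t$, and $\|\Pi E\|^2\le\operatorname{tr}(E\Pi E)\le\rho^2$. Define

$$\tilde y=(I-\Pi E\Pi)^{-1}\Pi(I-E)\psi .$$

This is the least-squares estimate of $y$ from the coordinates without a kink. It is affine in $t$ and satisfies

$$\tilde y-y=-(I-\Pi E\Pi)^{-1}\Pi E(I-\Pi)\psi,\qquad\text{so}\qquad|\tilde y-y|\le2\rho\sigma .$$

For $\ell=0$ the vector $y$ is already affine, and we take $\tilde y=y$. In either case, let $\tilde\sigma$ be $\sigma$ rounded down to an integer power of $1+\rho$. Split the cell by the intervals above and by the value of $\tilde\sigma$. Then $B_\ell\tilde y+\tilde\sigma\zeta_\ell$ is affine on each new cell.

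The pair $(\tilde y,\tilde\sigma)$ is $2\rho$-close to $(y,\sigma)$, and it depends only on $t$ and $\zeta_0,\dots,\zeta_{\ell-1}$. Introduce the $L+1$ modifications one at a time, from the bottom up, and apply (8) conditionally to each. For small $c_1$ and large $W$, the law of the output at each $t$ changes by at most $1/10$ in total variation.

*Step 5: Counting.* When all $|\zeta_\ell|\le e^W$, every $\sigma$ in the modified pass lies in $[e^{-CW},e^{CW}]$. So $\tilde\sigma$ takes at most $CW/\rho\le CW^{3/2}$ values. Layer $0$ creates at most $CW^{3/2}$ cells, and each of the layers $1,\dots,L$ multiplies their number by at most $CW^2\cdot W^{3/2}$.

The clipped output therefore agrees at each $t$ with one of $CW^{(7L+3)/2}$ affine functions. By Fact 1, it is within $5\epsilon$ of $g$ on a set of measure at most $CW^{(7L+3)/2}\sqrt\epsilon$. This is at most $1/10$ if the constant $c$ in the lemma is small.

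The next point is thus accurate with probability at most $1/10+1/10+o(1)\le1/2$. This proves (6). ∎
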